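\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{properties}{Properties}

\DeclareMathOperator*{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Rset}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\tl}{\widetilde\lambda}
\newcommand{\e}{\epsilon}

\title{Private Agnostic Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
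Agnostic federated learning seeks one model that performs well on every mixture of $p$ domain distributions, and it is meant for data that must be kept private. We determine, up to logarithmic factors, how many samples it takes to meet both requirements. For convex Lipschitz losses in dimension $d$, the number of samples drawn on demand that is necessary and sufficient for excess agnostic loss $\alpha$ under $(\e,\delta)$-differential privacy is
\[
\widetilde\Theta\bigg(\frac{p}{\alpha^2}+\frac{p+\sqrt d}{\alpha\e}\bigg).
\]
The cost of privacy for a single distribution, $\sqrt d/(\alpha\e)$, is thus paid once, whereas every learner with fixed sample sizes pays it $p$ times. The upper bound holds for every set of mixture weights and needs no smoothness. It is attained by a noisy descent-ascent algorithm that uses the skewness of its mixture weights to decide where to collect data. We also determine the sample complexity when the server is not trusted. For finite hypothesis sets, we show that approximate privacy with constant $\e$ costs only logarithmic factors, while pure privacy can cost a polynomial factor.
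\end{abstract}

\section{Motivation}

In federated learning, a shared model is trained on data from many sources, and the proportions in which these sources will use the model are not known in advance. \citet*{MSS19} therefore proposed \emph{agnostic federated learning} (AFL), whose objective is the largest expected loss over a set of mixtures of $p$ domain distributions. When the domains are protected groups, this objective also expresses a notion of fairness.

A main reason for federating in the first place is that the data is sensitive. Differential privacy is the standard way of protecting it \citep{ASYKM18}. But the noise that privacy requires can fall most heavily on the groups that are already served worst \citep{BPS19}, which are the groups that AFL is designed to protect. How much data is needed for a model that is both agnostic and private?

For convex Lipschitz losses in dimension $d$, each requirement alone is well understood. Excess loss $\alpha$ takes about $p/\alpha^2$ samples for AFL without privacy, and about $1/\alpha^2+\sqrt d/(\alpha\e)$ samples for private learning of one distribution. For large models, the term $\sqrt d/(\alpha\e)$ dominates. Any domain may turn out to be the hard one, so a learner that fixes its sample sizes beforehand has to pay this term on every domain. A learner that collects data as it goes could hope to pay only where necessary. However, it cannot know which domains are hard until it has trained on them, the answer changes during training, and its requests for data are themselves a leak.

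We show that these obstacles cost only logarithmic factors: \emph{the costs of being agnostic and of being private add up, and do not multiply}. In each of the three scenarios of Table~\ref{tab:rates}, the optimal sample size for the full simplex of mixtures is
\begin{equation}
\label{eq:form}
\widetilde\Theta\bigg(\frac{p}{\alpha^2}+\frac{p}{\alpha\e}+K\cdot\frac{\sqrt d}{\alpha\e}\bigg).
\end{equation}
The first two terms are the cost of privately \emph{evaluating} one given model on all domains. Our main result is that $K=1$ is achievable. For constant $\e$, privacy is then free, up to logarithmic factors, for models with up to $p^2/\alpha^2$ parameters. With fixed sample sizes, it is free only up to $1/\alpha^2$ parameters.

\begin{table}[h]
\centering
\caption{The optimal factor $K$ in \eqref{eq:form}.}
\label{tab:rates}
\medskip
\begin{tabular}{llcl}
\toprule
Sample sizes & Server & $K$ & Reference\\
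\midrule
fixed & trusted & $p$ & \citet{ZB24}; Proposition~\ref{pro:fixed}\\
on demand & untrusted & $\min\{\sqrt p,1/\alpha\}$ & Theorem~\ref{thm:untrusted}\\
on demand & trusted & $1$ & Theorems~\ref{thm:upper} and~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

The algorithm rests on one rule. Each domain has a weight and a sample allocation. When the weight catches up with the allocation, the allocation is doubled and \emph{the weight is reset to zero}. The reset serves two purposes. First, it removes skewness from the weights. Skewness can only be built up from the learner's regret, so the total allocation stays logarithmic. Second, the reset erases the influence that any one record has had on that weight. As a result, the whole history of doublings carries almost no information about any one batch of data. This lets us prove generalization, although the data is reused adaptively and uniform convergence fails.

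Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:scenario} defines the scenario and shows what fixed sample sizes cost. Section~\ref{sec:bounds} states our main bounds and proves the lower bound. The algorithm and its analysis are in Section~\ref{sec:algorithm}. Section~\ref{sec:extensions} covers untrusted servers, finite hypothesis sets, pure privacy and other objectives.

\section{Related work}
\label{sec:related}

\citet{MSS19} gave generalization bounds for AFL with fixed sample sizes, in terms of a skewness parameter, together with a stochastic descent-ascent algorithm. The same objective is studied as group distributionally robust optimization \citep{SKHL20} and as multi-distribution learning. Sampling on demand goes back to \citet{BHPQ17}. Without privacy, its sample complexity is $\widetilde\Theta(p/\alpha^2)$ for convex losses and $\widetilde\Theta((\log|\cH|+p)/\alpha^2)$ for a finite hypothesis set $\cH$ \citep{HJZ22,SGJ22}. VC classes were treated by \citet{ZZCDL24} and \citet{Peng24}. Recent work examines adaptivity \citep{HMQ25}, label noise \citep{HSJ26} and communication \citep{BSYXZ26}.

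For one distribution, the optimal rates of private convex learning are due to \citet{BST14} and \citet{BFTT19}. Federated versions with an untrusted server and an average loss were studied by \citet{LR23} and \citet{GLZW24}. Private saddle-point problems with a single fixed sample were studied by \citet{BG24} and \citet{BGM23}.

The closest work is that of \citet{ZB24}, who introduced private worst-group risk minimization with a sampling oracle for each group. Their two algorithms use
\[
\widetilde O\bigg(\frac{p}{\alpha^2}+\frac{p\sqrt d}{\alpha\e}\bigg)
\qquad\text{and}\qquad
\widetilde O\bigg(\frac{p}{\alpha^2\e^2}+\frac{\sqrt d}{\alpha^2\e}\bigg)
\]
samples, and they note that the first is nearly optimal for fixed and equal sample sizes. To our knowledge, the optimal rate under adaptive sampling has remained open. Our bound improves the dimension-dependent term by a factor $\min\{p,1/\alpha\}$ and is tight.

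Several of our ingredients have known origins. The idea of growing each domain's sample with its largest weight so far is from \citet{ZZCDL24}, who bound the sum of these largest weights for the Hedge algorithm playing against near-best responses. A private convex learner cannot afford a best response at every step, and our rule needs only small regret. That a bounded multiplier certifies a small cumulative constraint violation is familiar from virtual queues \citep{Neely10}. Our stability calculation builds on those of \citet{BFGT20} and \citet{BG24} for non-smooth problems. The lower bounds adapt fingerprinting \citep{BUV14,KLSU19}, coupling \citep{ASZ21} and packing \citep{HT10} to adaptive sampling. The new elements are the reset rule and its two consequences, Lemmas~\ref{lem:allocation} and~\ref{lem:schedule}.

\section{Learning scenario}
\label{sec:scenario}

We first define the learning problem and the privacy requirement. We then show that sample sizes fixed in advance are costly, which motivates sampling on demand.

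Throughout, $\|\cdot\|$ is the Euclidean norm, $\Delta_p$ is the probability simplex, and $\alpha,\e\in(0,1]$. The notation $\widetilde O$, $\widetilde\Theta$ hides factors polylogarithmic in $p,d,1/\alpha,1/\e$ and, when $\delta>0$, in $1/\delta$. Records lie in a set $\cZ$, taken to be countable to avoid questions of measurability. Models lie in a set $\cW\subset\Rset^d$.

\begin{properties}
\label{prop:convex}
The set $\cW$ is compact and convex, with diameter at most $1$. For each $z\in\cZ$, the loss $\ell(\cdot,z)\colon\cW\to[0,1]$ is convex and has a designated subgradient $\nabla\ell(w,z)$ of norm at most $1$ at every $w\in\cW$.
\end{properties}

Other bounds on the diameter, the loss and the subgradients reduce to these by rescaling.

\subsection{Private agnostic federated learning}

Domain $k\in[p]$ has an unknown distribution $\cD_k$ over $\cZ$. Write $\cL_k(w)=\E_{z\sim\cD_k}[\ell(w,z)]$ and $\cL(w)=(\cL_1(w),\ldots,\cL_p(w))$. Let $\Lambda\subseteq\Delta_p$ be a known non-empty set of mixture weights, which we may take to be closed and convex. Define
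\[
\Phi(u)=\max_{\lambda\in\Lambda}\lambda\cdot u,
\qquad
\cE(w)=\Phi(\cL(w))-\min_{w'\in\cW}\Phi(\cL(w')).
\]
Thus $\Phi(\cL(w))$ is the agnostic loss of $w$, and $\cE(w)\in[0,1]$ is its excess.

Each domain holds a stream of records. A \emph{learner with budget $N$} repeatedly picks a domain, based on what it has seen, and reads the next record of that stream. It reads at most $N$ records in all, whatever the streams are, and returns some $w\in\cW$. We denote by $m_k$ the number of records read from domain $k$. The learner is \emph{$\alpha$-accurate} if $\E[\cE(w)]\le\alpha$ for all $\cD_1,\ldots,\cD_p$, when the records are independent and those of stream $k$ have law $\cD_k$.

A randomized map $\cA$ is \emph{$(\e,\delta)$-private} if $\Prob[\cA(Z)\in B]\le e^\e\,\Prob[\cA(Z')\in B]+\delta$ for every event $B$ and all inputs $Z,Z'$ that differ in one record. We call a learner $(\e,\delta)$-private if the map from the streams to $(w,m_1,\ldots,m_p)$ is. The sample sizes are therefore protected along with the model.

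We use the following facts about zero-concentrated differential privacy, or zCDP \citep{BS16}. Adding $\cN(0,\sigma^2I)$ to a function of sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP, and an $(\e_0,0)$-private map is $\e_0^2/2$-zCDP. These parameters add under adaptive composition and are preserved by post-processing. A $\rho$-zCDP map is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private for every $\delta\in(0,1)$. In particular, it is $(\e,\delta)$-private when
\begin{equation}
\label{eq:nu}
\rho\le\frac{\nu^2}{32},\qquad\text{where }\nu=\frac{\e}{\sqrt{\log(e/\delta)}}.
\end{equation}

\subsection{Comparison with fixed sample sizes}
\label{sec:fixed}

Our lower bounds for convex losses use the following setting:
\begin{equation}
\label{eq:lbsetting}
p\ge2,\qquad \Lambda=\Delta_p,\qquad \cW=\{w\colon\|w\|\le\tfrac12\},\qquad
\alpha\le\frac1{128},\qquad \delta\le\frac{\e}{10p\sqrt d}.
\end{equation}
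Every record specifies an affine loss satisfying Properties~\ref{prop:convex}. Among the records are one with zero loss and the vectors $z\in\{-1,+1\}^d$, with $\ell(w,z)=\frac12-w\cdot z/\sqrt d$. Let $P_\mu$ be the product distribution on $\{-1,+1\}^d$ with mean $\mu$. The next lemma is a fingerprinting bound that charges only for records that are read.

\begin{lemma}
\label{lem:fingerprint}
Assume \eqref{eq:lbsetting}. Let $\cD_k=P_\mu$, where $\mu$ is uniform on $[-b,b]^d$, $b\le\frac12$, and is independent of the other domains. Suppose that a learner with budget $N$ computes $f\in\Rset^d$ with $\|f\|\le R$, and that $(f,m_k)$ is $(\e,\delta)$-private. Then
\[
\E[f\cdot\mu]\le\e Rb^2\big(\E[m_k]+N/p\big).
\]
\end{lemma}

\begin{proof}
Let $z_1,\ldots,z_N$ be the first records of stream $k$, and let $F(\mu)=\E[f\mid\mu]$. Differentiating the likelihood gives $\partial_jF_j(\mu)=\sum_i\E[f_j\,(z_{i,j}-\mu_j)/(1-\mu_j^2)\mid\mu]$. Integration by parts gives $2\E[\mu_jF_j]=\E[(b^2-\mu_j^2)\,\partial_jF_j]$. Hence, with $s(z)_j=\frac{b^2-\mu_j^2}{1-\mu_j^2}(z_j-\mu_j)$,
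\[
2\E[f\cdot\mu]=\sum_{i=1}^N\E[f\cdot s(z_i)]=\sum_{i=1}^N\E[X_i],
\qquad X_i=1_{m_k\ge i}\;f\cdot s(z_i).
\]
The second equality holds because $1_{m_k<i}\,f$ does not depend on $z_i$.

Given $\mu$, the coordinates of $s(z_i)$ are independent and centered, with variance at most $b^4$ and magnitude at most $2b^2$. Thus $|X_i|\le B=2Rb^2\sqrt d$. Define $X_i'$ in the same way, but with $(f,m_k)$ taken from a run in which $z_i$ is replaced by an independent copy. Then $\E[X_i']=0$ and $\E|X_i'|\le Rb^2\,\Prob[m_k\ge i]$. Applying privacy to the positive and negative parts of $X_i$, conditionally on the records, yields
\[
\E[X_i]\le\frac{e^\e-e^{-\e}}2\E|X_i'|+2\delta B
\le2\e Rb^2\,\Prob[m_k\ge i]+4\delta Rb^2\sqrt d.
\]
Sum over $i$ and use the bound on $\delta$.
\end{proof}

\begin{proposition}
\label{pro:fixed}
Under \eqref{eq:lbsetting}, every $\alpha$-accurate $(\e,\delta)$-private learner has budget $N\ge\sqrt d/(64\alpha\e)$. If its sample sizes are fixed in advance, then $N\ge p\sqrt d/(64\alpha\e)$.
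\end{proposition}

\begin{proof}
Give domain $k$ the distribution of Lemma~\ref{lem:fingerprint} with $b=8\alpha$, and give all other domains zero loss. Then $\cE(w)=(\frac12\|\mu\|-w\cdot\mu)/\sqrt d$. Since $\E\|\mu\|\ge\E\|\mu\|_1/\sqrt d=4\alpha\sqrt d$, accuracy implies $\E[w\cdot\mu]\ge\alpha\sqrt d$. The lemma, with $f=w$ and $R=\frac12$, gives $\E[m_k]+N/p\ge\sqrt d/(32\alpha\e)$. The left-hand side is at most $2N$. With fixed sample sizes, we can choose $k$ so that it is at most $2N/p$.
\end{proof}

\section{Learning bounds}
\label{sec:bounds}

Our main result is that sampling on demand removes the factor $p$ of Proposition~\ref{pro:fixed}. Let $\delta\in(0,1)$, let $\nu$ be as in \eqref{eq:nu}, and define, for a large absolute constant $C$,
\[
\Gamma=\Big\lceil C\log\frac{2pd}{\alpha\nu}\Big\rceil .
\]

\begin{theorem}
\label{thm:upper}
Assume Properties~\ref{prop:convex}. For every $\Lambda$, the algorithm \textsc{Private-AFL} of Figure~\ref{fig:algo} is $(\e,\delta)$-private and $\alpha$-accurate, and its budget is
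\[
N=O\bigg(\Gamma^8\,\frac{p}{\alpha^2}+\Gamma^3\,\frac{(p+\sqrt d)\sqrt{\log(e/\delta)}}{\alpha\e}\bigg).
\]
\end{theorem}

Equivalently, $N$ samples give excess agnostic loss $\widetilde O\big(\sqrt{p/N}+(p+\sqrt d)/(N\e)\big)$. The proof occupies Section~\ref{sec:algorithm}. We have not optimized the powers of $\Gamma$. Apart from logarithmic factors, no term can be improved.

\begin{theorem}
\label{thm:lower}
Under \eqref{eq:lbsetting}, every $\alpha$-accurate $(\e,\delta)$-private learner has budget
\[
N=\Omega\bigg(\frac{p}{\alpha^2}+\frac{p+\sqrt d}{\alpha\e}\bigg).
\]
\end{theorem}

\begin{proof}
The term in $\sqrt d$ comes from Proposition~\ref{pro:fixed}. For the others, let $a=30\alpha\le\frac14$ and $x=\frac12+w\cdot e_1\in[0,1]$. Domain $p$ has the deterministic loss $\frac12+a(1-x)$. Each other domain has loss $\frac12(1-x)+xz$, with $z\in\{0,1\}$. In instance $0$, all these bits are unbiased. In instance $k<p$, those of domain $k$ have mean $\frac12+2a$, so that $\cL_k=\frac12+2ax$.

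In instance $0$, any $x<\frac23$ has excess at least $a/3$. In instance $k$, the optimum is at $x=\frac13$, and any $x\ge\frac23$ has excess at least $2a/3$. Choose $k<p$ with $\E_0[m_k]\le N/(p-1)$, and let $n=\lfloor10N/(p-1)\rfloor$. By Markov's inequality, the event $B=\{x\ge\frac23,\ m_k\le n\}$ satisfies
\[
\Prob_0[B]\ge0.8,\qquad\Prob_k[B]\le0.05 .
\]
This event depends on stream $k$ only through its first $n$ records. The relative entropy between the two laws of one such record is at most $16a^2$. Pinsker's inequality gives $0.75\le\sqrt{8na^2}$, hence $n=\Omega(1/\alpha^2)$.

Next, couple the two laws of these $n$ records so that each differs with probability $2a$. With probability at least $0.9$, at most $r=20an$ records differ. Applying privacy once for each of them gives $0.8\le e^{r\e}(0.05+r\delta)+0.1$. Since $\delta\le\e/10$, this is false if $r\e\le1$. Hence $n=\Omega(1/(\alpha\e))$. Finally, $N\ge(p-1)n/10$.
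\end{proof}

\section{Algorithm}
\label{sec:algorithm}

The algorithm has two parts. The subroutine \textsc{Allocate} maintains the domain weights and decides where to collect data. The main loop runs noisy gradient descent on the weighted empirical loss. Both appear in Figure~\ref{fig:algo}. They use a horizon $T\ge\Gamma/\tau^2$ and a step size $\eta$, where
\[
\tau=\frac{\alpha}{\Gamma},\qquad\eta=\frac1{\tau T}.
\]

We adopt the following conventions. Constants hidden by $O$ and $\Omega$ are absolute and independent of $C$. A quantity is \emph{moderate} if it is at most $(\Gamma pd/(\alpha\nu))^{O(1)}$; all our sample sizes and horizons are moderate. An event is \emph{negligible} if its probability is at most a moderate multiple of $e^{-\Omega(\Gamma)}$. A union of moderately many negligible events is negligible. We take $C$ so large that the negligible events we exclude have total probability at most $\alpha/2$, the moderate quantities we use have logarithms at most $\Gamma/1000$, and $\Gamma$ exceeds any absolute constant required.

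\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.95\textwidth}
\begin{center}Algorithm \textsc{Private-AFL}\end{center}
\textbf{Initialization}: $w_1\in\cW$, $\lambda_1=0$, $q_1=(\frac1p,\ldots,\frac1p)$. Read a batch of $M/p$ records from each domain. Below, $\hL_{t,k}$ is the average loss on the batch of domain $k$ in use at step $t$.

\smallskip
For $t=1$ to $T$:
\begin{enumerate}
\item $G_t=\sum_k\lambda_{t,k}\nabla\hL_{t,k}(w_t)$ and $a_t=(\hL_{t,1}(w_t),\ldots,\hL_{t,p}(w_t))$.
\item $w_{t+1}=\textsc{Project}(w_t-\eta(G_t+\xi_t),\cW)$, with $\xi_t\sim\cN(0,\tau^2Td^{-1}I_d)$.
\item $(\lambda_{t+1},q_{t+1})=\textsc{Allocate}(\lambda_t,q_t,a_t)$.
\item If $\|q_{t+1}\|_1>\Gamma$, abort and return $w_1$. Otherwise, replace the batch of each promoted domain $k$ by $Mq_{t+1,k}$ fresh records.
\end{enumerate}
\textbf{Output}: $\frac1T\sum_{t=1}^Tw_t$.

\begin{center}Subroutine \textsc{Allocate}$(\lambda_t,q_t,a_t)$\end{center}
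\begin{enumerate}
\item $v_t=a_t+\zeta_t$, with $\zeta_t\sim\cN(0,\tau^2T\,\Gamma^{-2}I_p)$.
\item Let $u_t$ maximize $\lambda_t\cdot u-\Phi(u)$ over $u\in[0,1]^p$, breaking ties by a fixed rule.
\item For each $k$, $\tl_{t,k}=\textsc{Project}\big(\lambda_{t,k}+\eta\,q_{t,k}(v_{t,k}-u_{t,k}),\,[0,2q_{t,k}]\big)$.
\item For each $k$, draw a standard logistic variable $\theta_{t,k}$. If $\Gamma(\tl_{t,k}/q_{t,k}-1)\ge\theta_{t,k}$, \emph{promote} domain $k$: set $\lambda_{t+1,k}=0$ and $q_{t+1,k}=2q_{t,k}$. Otherwise, set $\lambda_{t+1,k}=\tl_{t,k}$ and $q_{t+1,k}=q_{t,k}$.
\end{enumerate}
\end{minipage}}
\caption{The algorithm and its allocation rule. \textsc{Project} is the Euclidean projection. All noise variables are independent.}
\label{fig:algo}
\end{figure}

\subsection{Allocation rule}

The subroutine keeps a weight $\lambda_k\in[0,2q_k]$ and an allocation $q_k\ge1/p$ for each domain. It performs gradient ascent in the norm whose square is $\sum_k\lambda_k^2/q_k$. For probability vectors, this quantity equals $1+\chi^2(\lambda\,\|\,q)$, the skewness of \citet{MSS19}. Here, $q$ is learned.

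The weights are not projected onto $\Lambda$. The set $\Lambda$ enters only through the thresholds $u_t$. For $\Lambda=\Delta_p$, one can take $u_t=(1,\ldots,1)$ if $\|\lambda_t\|_1>1$, and $u_t=0$ otherwise. For a polytope $\Lambda$, $u_t$ solves a linear program.

We call step $t$ \emph{executed} if the run has not aborted at an earlier step. At such a step, $\|q_t\|_1\le\Gamma$ and $\|\lambda_t\|_1\le2\Gamma$. The next lemma bounds both the agnostic loss and the total allocation by the weighted regret of whoever supplies the vectors $a_t$.

\begin{lemma}
\label{lem:allocation}
Run \textsc{Allocate} from $\lambda_1=0$ and $q_1=(\frac1p,\ldots,\frac1p)$ for $T$ steps, aborting when $\|q_{t+1}\|_1>\Gamma$. Let each $a_t\in[0,1]^p$ depend arbitrarily on the past, and let $\bar a_t=\frac1t\sum_{s\le t}a_s$. Outside a negligible event, for every executed step $t$ and every $u^*\in[0,1]^p$,
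\[
\eta t\,\big(\Phi(\bar a_t)-\Phi(u^*)\big)+\frac{\|q_{t+1}\|_1}{8}
\le\eta\sum_{s=1}^t\lambda_s\cdot(a_s-u^*)+\frac{\Gamma}{50}.
\]
\end{lemma}

\begin{proof}
Each $\eta\zeta_{s,k}$ has variance $1/(\Gamma^2T)$. Given the past, $\eta\lambda_s\cdot\zeta_s$ is a centered Gaussian of variance at most $4/T$. Thus, outside a negligible event, for all $k$, all executed steps $t$ and all intervals $I\subseteq[T]$,
\begin{equation}
\label{eq:noise}
|\theta_{t,k}|\le\frac\Gamma2,\qquad
\eta\Big|\sum_{s\in I}\zeta_{s,k}\Big|\le\sqrt{\frac{|I|}{\Gamma T}},\qquad
\eta\sum_{s\le t}\lambda_s\cdot\zeta_s\le\frac{\Gamma}{100}.
\end{equation}
A promoted domain then has $\tl_{s,k}\ge q_{s,k}/2$, and any other has $\tl_{s,k}\le3q_{s,k}/2$. So $\lambda_{s,k}\le3q_{s,k}/2$ at all times. Since $\eta|v_{s,k}-u_{s,k}|\le\eta+(\Gamma T)^{-1/2}\le\frac12$, the projection never acts at the upper end of its interval, and
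\begin{equation}
\label{eq:queue}
\tl_{s,k}\ge\lambda_{s,k}+\eta\,q_{s,k}(v_{s,k}-u_{s,k}).
\end{equation}

\emph{The losses stay below the thresholds on average.} Fix $k$ and split $[t]$ into maximal intervals on which $q_{s,k}$ is constant. There are at most $1+\log_2(p\Gamma)$ of them. Each starts with weight zero and ends with $\tl_{s,k}\le2q_{s,k}$. Summing \eqref{eq:queue} over such an interval $I$ and using \eqref{eq:noise} gives $\eta\sum_{s\in I}(a_{s,k}-u_{s,k})\le3$. Therefore $\eta\sum_{s\le t}(a_{s,k}-u_{s,k})\le V$ for every $k$, where $V=3+3\log_2(p\Gamma)$. The function $\Phi$ is convex, non-decreasing, and $1$-Lipschitz for $\|\cdot\|_\infty$. Hence
\begin{equation}
\label{eq:violation}
\eta t\,\Phi(\bar a_t)\le\eta\sum_{s\le t}\Phi(u_s)+V.
\end{equation}

\emph{Promotions consume skewness.} Let $\Psi_s=\frac12\sum_k\lambda_{s,k}^2/q_{s,k}$. Promoting domain $k$ increases $\|q\|_1$ by $q_{s,k}$ and deletes the term $\frac12\tl_{s,k}^2/q_{s,k}\ge q_{s,k}/8$. Projection onto $[0,2q_{s,k}]$ does not increase absolute values. Thus
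\[
\Psi_{s+1}+\frac{\|q_{s+1}\|_1-\|q_s\|_1}{8}
\le\Psi_s+\eta\,\lambda_s\cdot(v_s-u_s)+\frac{\eta^2}2\sum_kq_{s,k}(v_{s,k}-u_{s,k})^2 .
\]
The last term is at most $\Gamma(\eta^2+\frac1{\Gamma T})\le2/T$. By the choice of $u_s$, we have $\lambda_s\cdot(u^*-u_s)\le\Phi(u^*)-\Phi(u_s)$. Summing over $s\le t$, with $\Psi_1=0$ and $\Psi_{t+1}\ge0$, gives
\[
\eta\sum_{s\le t}\big(\Phi(u_s)-\Phi(u^*)\big)+\frac{\|q_{t+1}\|_1-1}{8}
\le\eta\sum_{s\le t}\lambda_s\cdot(a_s-u^*)+\frac{\Gamma}{100}+2 .
\]
Combine this with \eqref{eq:violation} and $V+3\le\Gamma/100$.
\end{proof}

\subsection{Optimization algorithm}

For \textsc{Private-AFL}, let $M$ be the least multiple of $p$ such that
\begin{equation}
\label{eq:M}
M\ge\frac{\Gamma^5p}{\tau^2}+\frac{4\Gamma(p+\sqrt d)}{\tau\nu},
\qquad\text{and let }T=\Gamma^2M^2 .
\end{equation}
The algorithm makes polynomially many loss and subgradient evaluations, projections, and computations of $u_t$. The successive batches of a domain are fixed segments of its stream, of sizes $M/p,2M/p,4M/p,\ldots$. Only those of size at most $\Gamma M$ can be read, and the word \emph{batch} will refer to these.

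\begin{lemma}
\label{lem:privacy}
\textsc{Private-AFL} is $(\e,\delta)$-private and has budget $2\Gamma M$.
\end{lemma}

\begin{proof}
A domain whose last batch has size $Mq_k$ has supplied fewer than $2Mq_k$ records, and no batch is read once $\|q\|_1>\Gamma$. This gives the budget.

The output and the sample sizes are functions of the pairs $(G_t+\xi_t,v_t)$ and of the logistic noise. Fix this noise and the earlier pairs, which determines $w_t$, $\lambda_t$ and $q_t$. Changing one record of domain $k$ changes $G_t$ by at most $2\lambda_{t,k}/(Mq_{t,k})\le4/M$, and $a_t$ by at most $1/(Mq_{t,k})\le p/M$. The $T$ steps are therefore $\rho$-zCDP with
\begin{equation}
\label{eq:rho}
\rho=\frac{16d+\Gamma^2p^2}{2\tau^2M^2}\le\frac{\nu^2}{32}.
\end{equation}
Privacy follows from \eqref{eq:nu}.
\end{proof}

\subsection{Analysis}

It remains to compare $\hL_{t,k}(w_t)$ with $\cL_k(w_t)$. None of the usual arguments applies directly. A batch may have far fewer than $d$ records, so uniform convergence is unavailable. Lemma~\ref{lem:privacy} bounds the difference only by about $\e$, which may be a constant. The iterates are not uniformly stable either, since one record can change a promotion.

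We separate the promotions from the rest of the run. The \emph{schedule} of a run is the list of all its promotion decisions. It determines the allocations, the batches in use and the executed steps. Fix the Gaussian noise $(\xi_t,\zeta_t)_{t\le T}$. To \emph{replay} a schedule on given streams is to run the algorithm with the decisions forced to follow the schedule. The iterates of a replay are deterministic functions of the streams.

\begin{lemma}
\label{lem:stability}
Replay one schedule, with the same Gaussian noise, on two collections of streams that differ in one record of a batch of size $n$. Mark the second replay with primes, and let
\[
r=\frac{12}{\Gamma\sqrt n},\qquad
\Delta_{t,l}=\frac{\Gamma(\tl_{t,l}-\tl'_{t,l})}{q_{t,l}} .
\]
Then $\|w_t-w_t'\|\le r/\Gamma$ and $|\Delta_{t,l}|\le r$ for all executed steps $t$ and all $l\in[p]$. Moreover,
\[
\sum_{(t,l)\colon l\text{ is promoted at step }t}\Delta_{t,l}^2\le r^2 .
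\]
\end{lemma}

\begin{proof}
Let
\[
D_t=\|w_t-w_t'\|^2+\sum_l\frac{(\lambda_{t,l}-\lambda'_{t,l})^2}{q_{t,l}},
\qquad
R_t=\sum_{l\text{ promoted at }t}\frac{(\tl_{t,l}-\tl'_{t,l})^2}{q_{t,l}} .
\]
Both replays reset the same weights to zero. Hence
\begin{equation}
\label{eq:reset}
D_{t+1}+R_t=\|w_{t+1}-w'_{t+1}\|^2+\sum_l\frac{(\tl_{t,l}-\tl'_{t,l})^2}{q_{t,l}} .
\end{equation}
The noise cancels between the replays and the projections are non-expansive. Also, $\|G_t\|\le2\Gamma$ and $|a_{t,l}-u_{t,l}|\le1$. Expanding the squares in \eqref{eq:reset} gives
\[
D_{t+1}+R_t\le D_t+2\eta A_t+20\eta^2\Gamma^2,
\]
where, omitting the index $t$,
\[
A=-(G-G')\cdot(w-w')+(a-a')\cdot(\lambda-\lambda')-(u-u')\cdot(\lambda-\lambda').
\]
Adding the optimality inequalities of $u$ and $u'$ shows that $(u-u')\cdot(\lambda-\lambda')\ge0$. By convexity of the losses and non-negativity of the weights,
\begin{align*}
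A&\le\lambda\cdot\big(\hL(w')-\hL(w)\big)+\lambda'\cdot\big(\hL'(w)-\hL'(w')\big)
+(\lambda-\lambda')\cdot\big(\hL(w)-\hL'(w')\big)\\
&=\lambda\cdot(\hL-\hL')(w')-\lambda'\cdot(\hL-\hL')(w).
\end{align*}
This vanishes unless the modified batch is in use. If it is, let $k$ be its domain, so that $q_k=n/M\le\Gamma$. The function $f=\hL_k-\hL_k'$ is bounded by $1/n$ and is $(2/n)$-Lipschitz. Thus
\[
A\le(\lambda_k-\lambda_k')f(w')+\lambda_k'\big(f(w')-f(w)\big)
\le\frac{\sqrt{q_k}+4q_k}{n}\sqrt{D}\le5\sqrt{\frac{\Gamma D}{Mn}} .
\]

Let $c=\tau^{-1}\sqrt{\Gamma/(Mn)}$ and $B=\max_t\big(D_{t+1}+\sum_{s\le t}R_s\big)$. We have $D_1=0$, $\eta T=1/\tau$ and $T\ge\Gamma Mn$. Summing the recursion gives $B\le10c\sqrt B+20c^2$. Using \eqref{eq:M}, we obtain
\[
\sqrt B\le12c\le\frac{12}{\Gamma^2\sqrt{pn}}=\frac{r}{\Gamma\sqrt p}.
\]
This bounds $\|w_t-w_t'\|$. Since $q_{t,l}\ge1/p$, we also have $\Delta_{t,l}^2\le\Gamma^2p\,(\tl_{t,l}-\tl'_{t,l})^2/q_{t,l}$. The other two claims now follow from \eqref{eq:reset} and from $\sum_tR_t\le B$.
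\end{proof}

The last claim of the lemma has no factor for the number of promotions, of which there can be more than $p$. This is due to the reset. The lemma does not bound the corresponding sum over the other decisions, and the next proof shows that no such bound is needed.

\begin{lemma}
\label{lem:schedule}
Fix the Gaussian noise and all records outside one batch of size $n$. As a randomized function of that batch, the schedule is $(\sqrt{\Gamma/n},\,e^{-\Gamma})$-private.
\end{lemma}

\begin{proof}
Let $P$ and $P'$ be the laws of the schedule for two neighboring batches. With $r$ as in Lemma~\ref{lem:stability}, let $\kappa=1/(4r)\ge1$. Reveal the decisions one at a time. Given the earlier ones, the next decision is a promotion with probabilities $h$ and $h'$ under the two laws. Because the noise is logistic, the log-odds of $h$ exceed those of $h'$ by $\Delta=\Delta_{t,l}$, and $|\Delta|\le r$. The likelihood ratios of the two outcomes are
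\[
\frac{1-h}{1-h'}=1+h(e^{-\Delta}-1),\qquad
\frac h{h'}=e^{\Delta}\,\frac{1-h}{1-h'} .
\]
We discount the promotion by a factor $e^{-3\kappa^2\Delta^2}$. Using $1+y\le e^y$,
\begin{align*}
h\Big(\frac h{h'}\Big)^{\kappa}e^{-3\kappa^2\Delta^2}+(1-h)\Big(\frac{1-h}{1-h'}\Big)^{\kappa}
&=\big[1+h(e^{-\Delta}-1)\big]^{\kappa}\big[1+h(e^{\kappa\Delta-3\kappa^2\Delta^2}-1)\big]\\
&\le\exp\Big(h\big[\kappa(e^{-\Delta}-1)+e^{\kappa\Delta-3\kappa^2\Delta^2}-1\big]\Big).
\end{align*}
Let $x=\kappa\Delta-\kappa\Delta^2$. Since $|\Delta|\le\frac14$, we have $|x|\le\frac54\kappa|\Delta|\le\frac12$. Therefore $\kappa(e^{-\Delta}-1)\le-x$ and $e^{\kappa\Delta-3\kappa^2\Delta^2}\le e^{x-x^2}\le1+x$. The displayed expression is thus at most $1$.

Applying this bound to the decisions from last to first gives
\[
\E_{P}\bigg[\Big(\frac{P}{P'}\Big)^{\kappa}\exp\Big(-3\kappa^2\sum_{\text{promotions}}\Delta_{t,l}^2\Big)\bigg]\le1 .
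\]
By Lemma~\ref{lem:stability}, the sum is at most $r^2$ for every schedule. Hence $\E_P[(P/P')^\kappa]\le e^{3/16}\le2$. With $\e'=\sqrt{\Gamma/n}$, Markov's inequality shows that $P/P'>e^{\e'}$ has $P$-probability at most $2e^{-\kappa\e'}=2e^{-\Gamma^{3/2}/48}\le e^{-\Gamma}$. This implies the claim.
\end{proof}

We now use two published results. In both, $S$ consists of $n$ independent records from $\cD_k$, and $\hL_S$ is the average loss on $S$.
\begin{itemize}
\item \emph{Stability} \citep{BKZ20}, sharpening \citet{FV19}. Suppose that a deterministic map $w(S)$ moves by at most $\gamma$ when one record changes. For $x\ge1$, with probability at least $1-e^{-x}$,
\[
|\hL_S(w(S))-\cL_k(w(S))|=O\big(\gamma x\log(2n)+\sqrt{x/n}\big).
\]
\item \emph{Max-information} \citep{RRST16}. Let $\cA$ have finite range and be $(\e',\delta')$-private, with $0<\delta'<\e'\le\frac12$. Put $\omega=n\sqrt{\delta'/\e'}$. For every set $B$,
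\[
\Prob[(S,\cA(S))\in B]\le e^{O(\e'^2n+\omega)}\max_o\Prob[(S,o)\in B]+e^{-\e'^2n}+O(\omega).
\]
\end{itemize}

\begin{lemma}
\label{lem:transfer}
Let $n$ be moderate and $\sqrt{\Gamma/n}\le\e'\le\frac12$. Let $\cA$ have finite range and be $(\e',e^{-\Gamma})$-private. Suppose that, for each $o$, the map $S\mapsto w(S,o)$ moves by at most $\gamma$ when one record changes. Then, outside a negligible event, $w=w(S,\cA(S))$ satisfies
\[
|\hL_S(w)-\cL_k(w)|=O\big(\e'+\gamma\,\e'^2n\log(2n)\big).
\]
If $w(S,o)$ depends only on $o$, the bound $O(\e')$ holds for any loss with values in $[0,1]$.
\end{lemma}

\begin{proof}
For each $o$, apply the stability bound with $x=c\,\e'^2n$, where $c$ is a large absolute constant. If $w$ depends only on $o$, use Hoeffding's inequality instead. Let $B$ be the set of pairs $(S,o)$ on which the bound fails. We have $\e'^2n\ge\Gamma$, and $\omega$ is at most a moderate multiple of $e^{-\Gamma/2}$. The max-information bound shows that $(S,\cA(S))\in B$ is negligible.
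\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Privacy and the budget follow from Lemma~\ref{lem:privacy} and \eqref{eq:M}. We prove accuracy. All statements below hold outside a negligible event.

\emph{Generalization.} Fix a step $t$ and a batch $S$, whose size is $n\ge M/p\ge\Gamma^5/\tau^2$. Condition on the Gaussian noise and all other records. Let $\cA(S)$ be the schedule. Let $w(S,o)$ be the iterate $w_t$ in the replay of $o$, or $w_1$ if $o$ does not execute step $t$. A run coincides with the replay of its own schedule. By Lemmas~\ref{lem:stability} and~\ref{lem:schedule}, Lemma~\ref{lem:transfer} applies with $\e'=\sqrt{\Gamma/n}$ and $\gamma=12/(\Gamma^2\sqrt n)$. It gives an error of $O(\sqrt{\Gamma/n})=O(\tau/\Gamma^2)$. By a union bound over steps and batches,
\begin{equation}
\label{eq:generalization}
\cL_k(w_t)\le a_{t,k}+\tau\qquad\text{for all $k$ and all executed steps $t$.}
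\end{equation}

\emph{Regret.} Let $w^*$ minimize the agnostic loss, and let $u^*=\cL(w^*)$. By Hoeffding's inequality, the average loss of $w^*$ on any batch exceeds its mean by at most $\tau/\Gamma^2$. By convexity, $\lambda_s\cdot(a_s-u^*)\le G_s\cdot(w_s-w^*)+2\tau/\Gamma$. Expanding $\|w_{s+1}-w^*\|^2$ and summing gives
\[
\eta\sum_{s\le t}G_s\cdot(w_s-w^*)
\le\frac12+\eta^2\sum_{s\le t}\|G_s\|^2+\eta^2\sum_{s\le t}\|\xi_s\|^2+\eta\sum_{s\le t}\xi_s\cdot(w^*-w_s).
\]
The term involving $\|G_s\|^2$ is at most $4/(\tau M)^2\le1$. Each coordinate of $\eta\xi_s$ has variance $1/(dT)$, so its square is at most $\Gamma/(100\,dT)$. The next term is thus at most $\Gamma/100$. The last term is a martingale with conditionally Gaussian increments of total variance at most $1$, so it too is at most $\Gamma/100$. Altogether,
\begin{equation}
\label{eq:regret}
\eta\sum_{s\le t}\lambda_s\cdot(a_s-u^*)\le\frac{\Gamma}{50}+3 .
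\end{equation}

\emph{Conclusion.} Let $\bar w_t=\frac1t\sum_{s\le t}w_s$. Convexity and \eqref{eq:generalization} give $\Phi(\cL(\bar w_t))\le\Phi(\bar a_t)+\tau$. By Lemma~\ref{lem:allocation} and \eqref{eq:regret}, every executed step satisfies
\begin{equation}
\label{eq:final}
\eta t\,\cE(\bar w_t)+\frac{\|q_{t+1}\|_1}{8}\le\frac{\Gamma}{25}+4\le\frac{\Gamma}{10}.
\end{equation}
Since $\cE\ge0$, we get $\|q_{t+1}\|_1<\Gamma$, so the run never aborts. At $t=T$, we get $\cE(\bar w_T)\le\tau\Gamma/10=\alpha/10$. The excluded events add at most $\alpha/2$ to the expectation.
\end{proof}

\section{Extensions}
\label{sec:extensions}

We now vary the trust model, the hypothesis set, the notion of privacy and the objective.

\subsection{Untrusted server}

Suppose that each domain is a separate party, such as a hospital, that keeps its records and its random bits to itself. All messages, including the sample sizes, appear on a public transcript, which determines the output. The learner is \emph{private against the server} if the whole transcript is $(\e,\delta)$-private.

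\begin{theorem}
\label{thm:untrusted}
Assume Properties~\ref{prop:convex}. For every $\Lambda$, there is an $\alpha$-accurate learner, private against the server, with budget
\[
\widetilde O\bigg(\frac p{\alpha^2}+\frac{p+\sqrt{d\min\{p,\alpha^{-2}\}}}{\alpha\e}\bigg).
\]
Under \eqref{eq:lbsetting}, every such learner needs at least a constant multiple of the expression in parentheses.
\end{theorem}

\begin{proof}
\emph{Upper bound for $p\le\alpha^{-2}$.} In \textsc{Private-AFL}, let domain $k$ publish $v_{t,k}$ and $\lambda_{t,k}\nabla\hL_{t,k}(w_t)+\xi_{t,k}$, where $\xi_{t,k}\sim\cN(0,\tau^2T(pd)^{-1}I_d)$. The sum of these noise vectors has the law of $\xi_t$. In \eqref{eq:rho}, $d$ becomes $pd$, so we replace $\sqrt d$ by $\sqrt{pd}$ in \eqref{eq:M}. The proof of accuracy is unchanged.

\emph{Upper bound for $p>\alpha^{-2}$.} Here we can afford fresh records for every gradient, in the spirit of the online approach of \citet{ZB24}. Let $T=\lceil\Gamma^3/\alpha^2\rceil$. Each domain reads a validation batch of $n=\lceil\Gamma^2\sqrt T(1/\alpha+1/\nu)\rceil$ records. At step $t$, it publishes its validation loss at $w_t$ plus $\cN(0,1)$ noise. The server draws $k\sim\lambda_t$. Domain $k$ reads $\lceil8\sqrt d/\nu\rceil$ fresh records and publishes their average subgradient at $w_t$ plus $\cN(0,I_d/d)$ noise. The server updates $w$ by projected gradient descent, updates $\lambda\in\Lambda$ by following the entropy-regularized leader, and returns the average $\bar w$ of the iterates.

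A gradient record affects one Gaussian release, which is $\nu^2/32$-zCDP. With respect to a validation batch, the transcript is $\rho$-zCDP with $\rho=T/(2n^2)\le\min\{\alpha,\nu\}^2/\Gamma^4$. This proves privacy. It also shows that $w_t$ is $(\alpha/\Gamma,e^{-\Gamma})$-private with respect to that batch. Apply Lemma~\ref{lem:transfer} to $w_t$ rounded to a finite $(\alpha/\Gamma)$-net. Outside a negligible event, all validation losses are then accurate to $O(\alpha/\Gamma)$, all published losses have magnitude at most $\sqrt\Gamma$, and the sums of the loss noise, for each domain or weighted by $\lambda_t$, have magnitude at most $\sqrt{\Gamma T}$. The regret of the weights is $O(\sqrt{\Gamma T\log p})$, so
\[
\Phi(\cL(\bar w))\le\frac1T\sum_t\lambda_t\cdot\cL(w_t)+O\Big(\frac{\Gamma}{\sqrt T}+\frac{\alpha}{\Gamma}\Big).
\]
The published gradients are unbiased for $\lambda_t\cdot\cL$, with second moment at most $2$. The expectation of the first term on the right is thus at most $\Phi(\cL(w^*))+O(1/\sqrt T)$. The learner is $\alpha$-accurate, and its budget $pn+T\lceil8\sqrt d/\nu\rceil$ is as claimed.

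\emph{Lower bound.} In view of Theorem~\ref{thm:lower}, only the term in $d$ remains, and we may assume $p\le c_0d$ for a small constant $c_0$. Let $r=\min\{p,\lfloor1/(256\alpha^2)\rfloor\}$ and $b=8\alpha\sqrt r\le\frac12$. For $k\le r$, let $\cD_k=P_{\mu_k}$, with the $\mu_k$ independent and uniform on $[-b,b]^d$. Give the other domains zero loss.

The least singular value $\sigma$ of the matrix with columns $\mu_k$ satisfies $\E[\sigma]\ge(b/\sqrt3)(\sqrt d-O(\sqrt r))\ge b\sqrt d/2$ \citep[Theorem 4.6.1]{Ver18}. By the minimax theorem,
\[
\max_{w\in\cW}\min_{k\le r}w\cdot\mu_k=\frac12\min_{\lambda\in\Delta_r}\Big\|\sum_k\lambda_k\mu_k\Big\|\ge\frac{\sigma}{2\sqrt r}.
\]
The expected optimal loss is therefore at most $\frac12-2\alpha$, and accuracy gives $\E[w\cdot\sum_k\mu_k]\ge\alpha r\sqrt d$.

Let $f_k$ be the posterior mean of $\mu_k$ given the transcript. Then $\E\|\sum_kf_k\|\ge2\alpha r\sqrt d$. The likelihood of a transcript factors over the domains, so the $\mu_k$ remain independent given it. Thus $\E[f_k\cdot f_l]=\E[\mu_k\cdot\mu_l]=0$ for $k\ne l$. Lemma~\ref{lem:fingerprint}, with $R=b\sqrt d$, now gives
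\[
4\alpha^2r^2d\le\sum_{k\le r}\E\|f_k\|^2=\sum_{k\le r}\E[f_k\cdot\mu_k]\le2\e b^3\sqrt d\,N .
\]
Hence $N\ge\sqrt{rd}/(256\alpha\e)$.
\end{proof}

For large models, sampling on demand is thus worth more than a trusted server: an untrusted server with adaptive sample sizes pays a factor of at most $\sqrt p$, and a trusted one with fixed sizes pays $p$.

\subsection{Finite hypothesis sets}

Lemma~\ref{lem:allocation} does not use convexity of the loss. Let $\cH$ be a finite set with $|\cH|\ge2$, and let $\ell\colon\cH\times\cZ\to[0,1]$ be any loss, for example the zero-one loss. The learner returns a distribution over $\cH$, whose loss is the expected loss of a hypothesis drawn from it. It competes with the best such distribution. We put $d=\lceil\log|\cH|\rceil$ in the definition of $\Gamma$.

\begin{theorem}
\label{thm:finite}
For every $\Lambda$, there is an $\alpha$-accurate $(\e,\delta)$-private learner for $\cH$ with budget
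\[
\widetilde O\bigg(\frac p{\alpha^2}+\frac p{\alpha\e}+\frac{\log|\cH|}{\alpha^2\e}\bigg).
\]
\end{theorem}

\begin{proof}
Let $T=\lceil\Gamma/\tau^2\rceil$, and let $M$ be the least multiple of $p$ that is at least $\Gamma^5(p+d/\nu)/\tau^2+4\Gamma p/(\tau\nu)$. Run \textsc{Allocate} as before, with each domain holding a training batch and a validation batch, both of size $Mq_{t,k}$. Let $\hL_t(h)$ be the vector of training losses, and let $\e_0=\nu/(4\sqrt T)$. At step $t$, draw $h_t$ with probability proportional to $\exp(-\frac14\e_0M\,\lambda_t\cdot\hL_t(h))$, and let $a_t$ be its vector of validation losses. Return the uniform distribution over $h_1,\ldots,h_T$, or a fixed hypothesis if the run aborts. The budget is $4\Gamma M$.

The score $\lambda_t\cdot\hL_t(h)$ has sensitivity $2/M$, so each draw is $(\e_0,0)$-private \citep{MT07}. The run is thus $\nu^2/32$-zCDP for a training record. For a record in a validation batch of size $n$, it is $\rho$-zCDP with $\rho=\Gamma^2/(2\tau^2n^2)\le\min\{\nu^2/32,\tau^2/\Gamma^8\}$. This proves privacy.

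Outside a negligible event, three bounds hold at all executed steps. First, Lemma~\ref{lem:transfer} with $\e'=\tau/\Gamma$ gives $\|a_t-\cL(h_t)\|_\infty=O(\tau/\Gamma)$. Second, the score of $h_t$ is within $4(d+\Gamma)/(\e_0M)\le\tau$ of the minimum. For the third, let $X_S(h)$ be $\sqrt{|S|}$ times the estimation error of $h$ on the training batch $S$. For fixed $h$, these at most $p\Gamma$ variables are independent, and $\E[e^{X_S(h)^2}]\le2$ by Hoeffding's inequality. A union bound gives $\sum_SX_S(h)^2\le p\Gamma+d+\Gamma$ for all $h$. Since $\lambda_{t,k}\le2q_{t,k}$, the Cauchy--Schwarz inequality yields
\[
\big|\lambda_t\cdot(\hL_t(h)-\cL(h))\big|\le2\sqrt{\Gamma(p\Gamma+d+\Gamma)/M}\le\tau
\qquad\text{for all }h\in\cH .
\]
Let $u^*$ be the loss vector of the best distribution. The three bounds give $\lambda_t\cdot(a_t-u^*)\le O(\tau)$. Lemma~\ref{lem:allocation} then bounds the left-hand side of \eqref{eq:final} by $\Gamma/50+O(1)\le\Gamma/10$, with the uniform distribution over $h_1,\ldots,h_t$ in place of $\bar w_t$. Accuracy follows as before.
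\end{proof}

For constant $\e$, this matches the non-private lower bound of \citet{HJZ22} up to logarithmic factors.

\subsection{Pure privacy}

For $\delta=0$, the two settings behave differently. For large convex models, the cost $d/(\alpha\e)$ of pure privacy on one distribution \citep{BST14} is again paid only once.

\begin{corollary}
Assume Properties~\ref{prop:convex} and $d\ge p^2$. For every $\Lambda$, there is a $3\alpha$-accurate $(\e,0)$-private learner with budget $\widetilde O(p/\alpha^2+d/(\alpha\e))$.
\end{corollary}

\begin{proof}
We use the standard conversion for mechanisms with finite range. Round the output of \textsc{Private-AFL} to an $\alpha$-net of $\cW$. There are $J\le(3/\alpha)^d(N+1)^p$ pairs of a net point and a vector of sample sizes with sum at most $N$. With probability $\alpha$, use a uniformly random pair instead of running the algorithm. Every pair then receives additional probability $\alpha/J$, so the learner is $(\e,0)$-private when $\delta\le\alpha\e/J$. This can be met with $\log(1/\delta)=\widetilde O(d)$. Substitute into Theorem~\ref{thm:upper}.
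\end{proof}

For a finite set and one distribution, $O(\log|\cH|\,(1/\alpha^2+1/(\alpha\e)))$ samples suffice under pure privacy \citep{KLNRS11}. With several domains, the costs can multiply. The additive bound of Theorem~\ref{thm:upper} is therefore not a generic consequence of sampling on demand.

\begin{proposition}
\label{pro:pure}
Let $p\ge2$, $\alpha\le1/128$ and $\Lambda=\Delta_p$. There are arbitrarily large finite sets $\cH$, with losses in $[0,1]$, for which every $\alpha$-accurate $(\e,0)$-private learner has budget
\[
N=\Omega\bigg(\min\{p,\alpha^{-2}\}\,\frac{\log|\cH|}{\alpha\e}\bigg).
\]
\end{proposition}

\begin{proof}
Let $r$ be the largest power of $4$ with $r\le\min\{p/2,1/(256\alpha^2)\}$. Let $U$ be the $r\times r$ tensor power of the $4\times4$ matrix with $-1$ on the diagonal and $+1$ elsewhere. Its rows are orthogonal and each sums to $\sqrt r$. Take $\cH=[r]\times[J]$ with $J\ge p$ large, and let $b=128\alpha$.

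We use $2r$ domains $(k,\pm)$ and give the others zero loss. Fix $s\in[J]^r$. The ordinary record of domain $(k,\pm)$ gives hypothesis $(j,i)$ the loss $\frac12\pm\frac14U_{kj}$. With probability $b$, a record is \emph{marked}, which lowers the loss of every hypothesis $(j,s_j)$ by $\frac14$. For a distribution $\pi$ over $\cH$, let $x$ be its marginal on $[r]$ and let $\pi(s)=\sum_j\pi(j,s_j)$. We have $\|Ux\|_\infty\ge\|x\|\ge r^{-1/2}$, with equality for uniform $x$. The excess loss of $\pi$ is therefore
\[
\frac14\big(\|Ux\|_\infty-r^{-1/2}\big)+\frac b4\big(1-\pi(s)\big).
\]
With probability at least $\frac34$, it is at most $4\alpha$. In that case, $\pi$ lies in the set $B_s=\{\pi\colon\|x\|\le2r^{-1/2},\ \pi(s)\ge\frac78\}$.

If $s$ and $s'$ agree in at most $r/16$ positions and $\|x\|\le2r^{-1/2}$, then $\pi(s)+\pi(s')\le\frac32$ by the Cauchy--Schwarz inequality. So $B_s$ and $B_{s'}$ are disjoint. A greedy choice gives at least $J^{r/16}/2^r$ words that pairwise have this property.

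The learner reads at most $bN$ marked records in expectation. With probability at least $\frac12$, it reads at most $4bN$ of them and returns an element of $B_s$. For each value of the sample sizes, only the corresponding prefixes of the streams matter, and we can apply privacy once for each marked record in them. Summing over the sample sizes shows that, on streams with no marked records, the output lies in $B_s$ with probability at least $\frac12e^{-4bN\e}$. By disjointness, $J^{r/16}/2^r\le2e^{4bN\e}$. The claim follows since $\log|\cH|\le2\log J$.
\end{proof}

For $\e=1$ and $p=\alpha^{-2}\le\log|\cH|$, pure privacy thus requires $\Omega(\log|\cH|/\alpha^3)$ samples, while approximate privacy needs only $\widetilde O(\log|\cH|/\alpha^2)$ by Theorem~\ref{thm:finite}.

\subsection{Regularized objectives and priors}

The proofs of Theorems~\ref{thm:upper} and~\ref{thm:finite} use only that $\Phi$ is convex, non-decreasing and $1$-Lipschitz for $\|\cdot\|_\infty$. They therefore apply to $\Phi(u)=\max_{\lambda\in\Lambda}\{\lambda\cdot u-\psi(\lambda)\}$ for any continuous penalty $\psi$ that does not depend on the data. This includes the two modifications proposed by \citet{MSS19}: a chi-squared penalty, here relative to a fixed reference mixture, and a prior on $\Lambda$.

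\section{Conclusion}

We determined, up to logarithmic factors, the sample complexity of private agnostic federated learning with convex losses, with and without a trusted server. With a trusted server, training a private model for the worst mixture takes no more data than training one for a known distribution and evaluating it on every domain. Three questions remain. Our lower bounds are for the full simplex, and smaller sets $\Lambda$ may need fewer samples. For finite hypothesis sets, we do not know the optimal dependence on small $\e$. Finally, our algorithm uses polynomially many rounds, and we do not know how few suffice at the optimal sample size.

\begin{thebibliography}{99}
\small

\bibitem[Acharya et~al.(2021)]{ASZ21}
J.~Acharya, Z.~Sun, and H.~Zhang. Differentially private Assouad, Fano, and Le Cam. In \emph{ALT}, 2021.

\bibitem[Agarwal et~al.(2018)]{ASYKM18}
N.~Agarwal, A.~T. Suresh, F.~Yu, S.~Kumar, and H.~B. McMahan. cpSGD: Communication-efficient and differentially-private distributed SGD. In \emph{NeurIPS}, 2018.

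\bibitem[Bagdasaryan et~al.(2019)]{BPS19}
E.~Bagdasaryan, O.~Poursaeed, and V.~Shmatikov. Differential privacy has disparate impact on model accuracy. In \emph{NeurIPS}, 2019.

\bibitem[Bai et~al.(2026)]{BSYXZ26}
H.~Bai, J.~Sun, S.~Yang, B.~Xue, and L.~Zhang. Communication-efficient agnostic federated learning via faster convergence and compression. arXiv:2609.36610, 2026.

\bibitem[Bassily et~al.(2014)]{BST14}
R.~Bassily, A.~Smith, and A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. In \emph{FOCS}, 2014.

\bibitem[Bassily et~al.(2019)]{BFTT19}
R.~Bassily, V.~Feldman, K.~Talwar, and A.~Thakurta. Private stochastic convex optimization with optimal rates. In \emph{NeurIPS}, 2019.

\bibitem[Bassily et~al.(2020)]{BFGT20}
R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. In \emph{NeurIPS}, 2020.

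\bibitem[Bassily et~al.(2023)]{BGM23}
R.~Bassily, C.~Guzm\'an, and M.~Menart. Differentially private algorithms for the stochastic saddle point problem with optimal rates for the strong gap. In \emph{COLT}, 2023.

\bibitem[Blum et~al.(2017)]{BHPQ17}
A.~Blum, N.~Haghtalab, A.~D. Procaccia, and M.~Qiao. Collaborative PAC learning. In \emph{NeurIPS}, 2017.

\bibitem[Boob and Guzm\'an(2024)]{BG24}
D.~Boob and C.~Guzm\'an. Optimal algorithms for differentially private stochastic monotone variational inequalities and saddle-point problems. \emph{Mathematical Programming}, 204, 2024.

\bibitem[Bousquet et~al.(2020)]{BKZ20}
O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{COLT}, 2020.

\bibitem[Bun and Steinke(2016)]{BS16}
M.~Bun and T.~Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In \emph{TCC}, 2016.

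\bibitem[Bun et~al.(2014)]{BUV14}
M.~Bun, J.~Ullman, and S.~Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.

\bibitem[Feldman and Vondr\'ak(2019)]{FV19}
V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In \emph{COLT}, 2019.

\bibitem[Gao et~al.(2024)]{GLZW24}
C.~Gao, A.~Lowy, X.~Zhou, and S.~J. Wright. Private heterogeneous federated learning without a trusted server revisited: Error-optimal and communication-efficient algorithms for convex losses. In \emph{ICML}, 2024.

\bibitem[Haghtalab et~al.(2022)]{HJZ22}
N.~Haghtalab, M.~I. Jordan, and E.~Zhao. On-demand sampling: Learning optimally from multiple distributions. In \emph{NeurIPS}, 2022.

\bibitem[Haghtalab et~al.(2025)]{HMQ25}
N.~Haghtalab, O.~Montasser, and M.~Qiao. Sample-adaptivity tradeoff in on-demand sampling. arXiv:2511.15507, 2025.

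\bibitem[Hanashiro et~al.(2026)]{HSJ26}
R.~Hanashiro, A.~Shetty, and P.~Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.

\bibitem[Hardt and Talwar(2010)]{HT10}
M.~Hardt and K.~Talwar. On the geometry of differential privacy. In \emph{STOC}, 2010.

\bibitem[Kamath et~al.(2019)]{KLSU19}
G.~Kamath, J.~Li, V.~Singhal, and J.~Ullman. Privately learning high-dimensional distributions. In \emph{COLT}, 2019.

\bibitem[Kasiviswanathan et~al.(2011)]{KLNRS11}
S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40(3), 2011.

\bibitem[Lowy and Razaviyayn(2023)]{LR23}
A.~Lowy and M.~Razaviyayn. Private federated learning without a trusted server: Optimal algorithms for convex losses. In \emph{ICLR}, 2023.

\bibitem[McSherry and Talwar(2007)]{MT07}
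F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.

\bibitem[Mohri et~al.(2019)Mohri, Sivek, and Suresh]{MSS19}
M.~Mohri, G.~Sivek, and A.~T. Suresh. Agnostic federated learning. In \emph{ICML}, 2019. arXiv:1902.00146.

\bibitem[Neely(2010)]{Neely10}
M.~J. Neely. \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

\bibitem[Peng(2024)]{Peng24}
B.~Peng. The sample complexity of multi-distribution learning. In \emph{COLT}, 2024.

\bibitem[Rogers et~al.(2016)]{RRST16}
R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In \emph{FOCS}, 2016.

\bibitem[Sagawa et~al.(2020)]{SKHL20}
S.~Sagawa, P.~W. Koh, T.~B. Hashimoto, and P.~Liang. Distributionally robust neural networks for group shifts. In \emph{ICLR}, 2020.

\bibitem[Soma et~al.(2022)]{SGJ22}
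T.~Soma, K.~Gatmiry, and S.~Jegelka. Optimal algorithms for group distributionally robust optimization and beyond. arXiv:2212.13669, 2022.

\bibitem[Vershynin(2018)]{Ver18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Zhang et~al.(2024)]{ZZCDL24}
Z.~Zhang, W.~Zhan, Y.~Chen, S.~S. Du, and J.~D. Lee. Optimal multi-distribution learning. In \emph{COLT}, 2024.

\bibitem[Zhou and Bassily(2024)]{ZB24}
X.~Zhou and R.~Bassily. Differentially private worst-group risk minimization. In \emph{ICML}, 2024.

\end{thebibliography}

\end{document}
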